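# Boundedness and Global Convergence of the Symmetrical Inertial ADMM for a Class of Noncoercive Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Li, Lan and Lin for the symmetrical inertial alternating direction method of multipliers (NIP-ADMM) assumes that the iterates are bounded. This is usually verified through coercivity, which fails for underdetermined least squares with SCAD or any other bounded penalty. We prove boundedness without coercivity for objectives that we call inward monotone. This class contains the coercive functions, the lower bounded piecewise quadratic functions, and the usual sparse penalties and robust losses. It is closed under sums, maxima, minima and affine substitutions. If both terms of the objective are inward monotone and the parameters satisfy an explicit condition, every NIP-ADMM sequence is bounded. Under the Kurdyka-Łojasiewicz property, it converges with finite length to a critical point. For least squares with a lower bounded, separable, definable penalty, we characterize exactly when convergence holds for all data and initial points. A cycling example shows that the parameter condition of the original theorem has to be changed.

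**Keywords:** nonconvex optimization; alternating direction method of multipliers; inertial term; bounded iterates; Kurdyka-Łojasiewicz inequality

**MSC:** 90C26; 65K05; 49J52

## 1. Introduction

Many nonconvex models in statistics and signal processing use penalties that level off, so that large coefficients are not shrunk. Examples are SCAD [2], MCP [3], the $\ell_0$ penalty and the function $|t|/(1+|t|)$ of [4]. With a measurement matrix $A\in\mathbb R^{m\times n}$ and data $b$, they lead to

$$\min_x\ \sum_{i=1}^n h_i(x_i)+\frac12\|Ax-b\|^2. \tag{1}$$

In the presence of outliers, the quadratic loss is often replaced by a bounded one as well. These models are instances of

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b, \tag{2}$$

where $f$ is proper and lower semicontinuous (lsc) and $\nabla g$ is Lipschitz continuous. We write $F(x)=f(x)+g(b-Ax)$.

The alternating direction method of multipliers (ADMM) is a standard tool for (2). Its nonconvex theory includes the work of Li and Pong [5], Wang et al. [6], Boţ and Nguyen [7], and Themelis and Patrinos [8]. Hien et al. [9] developed an inertial framework. In these papers, convergence of the whole sequence rests on boundedness, which is assumed or deduced from a coercivity condition. Without coercivity, [8] still obtains vanishing residuals, but this does not keep the iterates from drifting to infinity.

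Li, Lan and Lin [1] applied the recursive inertial step of [10] to both primal variables and called the resulting method NIP-ADMM. Their main result [1, Theorem 2] asserts convergence when the sequence is bounded and an auxiliary function has the Kurdyka-Łojasiewicz (KL) property. However, if the $h_i$ are bounded and $m<n$, the objective (1) is bounded along $\ker A$. The usual argument for boundedness therefore fails for the underdetermined SCAD problems considered in [1].

Some noncoercive problems have been treated for other methods. Error bounds in the sense of Luo and Tseng [11] handle quadratic and polyhedral structure, but they fail even for $|t|/(1+|t|)$, whose derivative tends to zero far from the critical set. Thresholding algorithms have been analyzed for the $\ell_0$ penalty [12] and for truncated powers [13]. Josz [14] proved convergence of the gradient method with sufficiently small steps on smooth definable functions, assuming that the continuous trajectories are bounded.

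In this paper we derive boundedness from a structural property, inward monotonicity, that can be checked term by term. Under the parameter condition in Assumption 1, our results are as follows.

- If $f$ and $g$ are inward monotone, every NIP-ADMM sequence is bounded (Theorem 1). For quadratic $g$ it suffices that $F$ be inward monotone. The proof uses no coercivity, error bound, KL property or rank condition on $A$.
- With the KL property added, every sequence converges with finite length. The rate is R-linear if $f$ is piecewise quadratic, $g$ is quadratic and $F$ is bounded below (Theorem 3).
- For (1) with lower bounded definable $h_i$, convergence holds for all data and initial points if and only if each $h_i$ is nondecreasing near $+\infty$ and nonincreasing near $-\infty$ (Corollary 2).

To our knowledge, no earlier convergence theorem for ADMM covers this class without assuming boundedness. Our parameter condition differs from that of [1], which does not exclude cycles (Example 1).

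The proof of boundedness has two steps. A change of variables, like the familiar one for the heavy-ball method, turns NIP-ADMM into a subgradient recursion in a fixed metric. We then construct a coercive convex function that does not increase along this recursion. Its use of rapidly growing thresholds indexed by dimension is inspired by the perceptron cycling theorem [15], Meshulam's theorem on products of projections [16], and invariant regions of toric differential inclusions [17]. Inward monotonicity is also related to the retractiveness used in existence theory [18]. The KL argument is the standard one of [19].

Section 2 collects the preliminaries and develops the function class. Section 3 analyzes the algorithm, Section 4 treats signal recovery and SCAD, and Section 5 concludes.

## 2. Preliminaries

For $Q\succeq0$, let $\|x\|_Q^2=\langle x,Qx\rangle$. The Fréchet and limiting subdifferentials are denoted by $\hat\partial$ and $\partial$, and $\iota_P$ is the indicator function of $P$. A function is *coercive* if its sublevel sets are bounded. A *quadratic* is a polynomial of degree at most two. A function is *piecewise quadratic* if it is the minimum of finitely many functions $q+\iota_P$, with $q$ quadratic and $P$ a closed polyhedron. Such a function may be discontinuous.

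"Definable" refers to a fixed o-minimal structure on the real field [20]. One such structure contains all semialgebraic functions, $\exp$, $\log$ and $\arctan$.

**Definition 1.** A proper lsc function $\Phi$ is a *KL function* if every $u^*\in\operatorname{dom}\partial\Phi$ has the following property. There are $\varsigma>0$ and a continuous concave $\varphi:[0,\varsigma)\to[0,\infty)$, of class $C^1$ on $(0,\varsigma)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(\Phi(u)-\Phi(u^*))\operatorname{dist}(0,\partial\Phi(u))\ge1 \tag{3}$$

for all $u$ near $u^*$ with $0<\Phi(u)-\Phi(u^*)<\varsigma$.

**Lemma 1** ([19,21]). *Proper lsc definable functions are KL functions. If a KL function is constant on a compact subset of $\operatorname{dom}\partial\Phi$, then (3) holds with one pair $(\varsigma,\varphi)$ on a neighborhood of that set.*

**Lemma 2** (Descent lemma). *If $\nabla g$ is $L$-Lipschitz, then $|g(y')-g(y)-\langle\nabla g(y),y'-y\rangle|\le\frac L2\|y'-y\|^2$. Consequently, $\|\nabla g(y)\|^2\le2L(g(y)-\inf g)$.*

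**Lemma 3.** *Let $q$ be quadratic and $P=\{u:\langle a_i,u\rangle\le b_i,\ 1\le i\le p\}$. For $I\subseteq\{1,\dots,p\}$, define the polyhedra*

$$\Gamma_I=\Big\{\Big(u,\nabla q(u)+\sum_{i\in I}\mu_ia_i\Big):u\in P,\ \langle a_i,u\rangle=b_i\text{ and }\mu_i\ge0\text{ for }i\in I\Big\},\qquad Z_I=\{u:(u,0)\in\Gamma_I\}.$$

*The sets $\Gamma_I$ cover the graph of $\hat\partial(q+\iota_P)$. If $Z_I\neq\emptyset$, then $q$ has a constant value $q_I$ on $Z_I$, and there is $C_I$ such that*

$$\operatorname{dist}(u,Z_I)\le C_I\|w\|,\qquad q(u)-q_I\le C_I\|w\|^2\qquad\text{for all }(u,w)\in\Gamma_I.$$

**Proof.** The covering follows from the formula for the normal cone of $P$. The distance estimate is Hoffman's error bound for linear inequalities [22]. For $(u,w),(u',w')\in\Gamma_I$, the vectors $a_i$ with $i\in I$ are orthogonal to $u-u'$. Hence $q(u)-q(u')=\frac12\langle w+w',u-u'\rangle$, which gives the remaining assertions. □

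We now introduce the function class. Let $\mathcal E$ be a finite family of linear subspaces and let $R>0$. A vector $d$ is *$(\mathcal E,R)$-separated* if, for every $E\in\mathcal E$, either $d\in E$ or $\operatorname{dist}(d,E)\ge R$.

**Definition 2.** An lsc function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is bounded below is *inward monotone* if there is a finite family $\mathcal E$ of subspaces with the following property. For all $\alpha\in\mathbb R$ and $\delta\ge0$ there is $R>0$ such that

$$f(x-td)\le f(x)\quad\text{for all sufficiently small }t>0$$

whenever $f(x)\le\alpha$, $\|x-d\|\le\delta$ and $d$ is $(\mathcal E,R)$-separated.

For a separable penalty, one may think of $d$ as $x$ with its small entries set to zero. The definition then says that shrinking the large entries does not increase the penalty. The property persists when $\mathcal E$ or $R$ is enlarged.

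For a linear map $D$ and a subspace $E$, there is $\kappa>0$ with

$$\operatorname{dist}(Dd,E)\ge\kappa\operatorname{dist}(d,D^{-1}E)\quad\text{for all }d, \tag{4}$$

because both distances are seminorms in $d$ with the same kernel. Here $D^{-1}E$ denotes the preimage.

**Proposition 1.** *Finite sums, maxima and minima of inward monotone functions are inward monotone. So is $x\mapsto f(Dx+c)$ when $f$ is. Moreover, an lsc function $f$ that is bounded below is inward monotone in each of the following cases:*

(i) *$f$ is coercive.*

(ii) *$f$ is univariate and has **monotone tails**: for some $T\ge0$, it is nondecreasing on $[T,\infty)$ and nonincreasing on $(-\infty,-T]$.*

(iii) *$f(x)=\Psi(\|D_1x+c_1\|,\dots,\|D_px+c_p\|)$, where, for some $T\ge0$, $\Psi$ is nondecreasing in each variable on $[T,\infty)$ for all values of the other variables.*

(iv) *$f$ is piecewise quadratic.*

**Proof.** For sums, maxima and minima, take the union of the families. An upper bound on a sum or maximum gives an upper bound on each term, since all terms are bounded below. For a minimum, use a term that attains it at $x$. For $f(Dx+c)$, take the subspaces $D^{-1}E$ and use (4) together with $\|Dx+c-Dd\|\le\|D\|\delta+\|c\|$.

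(i) Take $\mathcal E=\{\{0\}\}$. For large $R$, the conditions on $x$ and $d$ force $d=0$.

(ii) Take the same family and $R>T+\delta$. Then either $d=0$, or $|x|>T$ and $x$ has the sign of $d$.

(iii) Take $\mathcal E=\{\ker D_i\}_i$ and put $z_i=D_ix+c_i$. If $D_id=0$, the $i$th argument does not change. Otherwise, (4) gives $\|z_i\|>\max\{T,\|z_i-D_id\|\}$ when $R$ is large enough in terms of $\delta$. Since $z_i-tD_id=(1-t)z_i+t(z_i-D_id)$, we get $T\le\|z_i-tD_id\|\le\|z_i\|$ for small $t>0$. Now change the arguments of $\Psi$ one at a time.

(iv) By closure under minima, it suffices to treat $f=q+\iota_P$, with $P\ne\emptyset$ as in Lemma 3 and $\|a_i\|=1$. Put

$$P_\infty=\{d:\langle a_i,d\rangle\le0\text{ for all }i\},\qquad \psi(d)=\tfrac12\langle d,(\nabla^2q)d\rangle+\iota_{P_\infty}(d).$$

Since $f$ is bounded below, $\psi\ge0$. Lemma 3 applied to $\psi$ gives polyhedral cones $Z_I$, and $\psi$ vanishes on them because they contain the origin. Describe each $Z_I$ by homogeneous inequalities with unit normals. Let $\mathcal E$ consist of the hyperplanes orthogonal to these normals and to the $a_i$. Then an $(\mathcal E,R)$-separated vector $d$ satisfies

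$$\operatorname{dist}(d,Z_I)<R\ \Longrightarrow\ d\in Z_I, \tag{5}$$

since a violated inequality would be violated by at least $R$.

Let $x\in P$, let $\|x-d\|\le\delta$, and let $d$ be $(\mathcal E,R)$-separated with $R>\delta+\max_i|b_i|$. We have $\langle a_i,d\rangle\le b_i+\delta<R$. So either $\langle a_i,d\rangle=0$, or $\langle a_i,d\rangle\le-R$ and hence $\langle a_i,x\rangle<b_i$. It follows that $d\in P_\infty$ and that $x-td\in P$ for small $t>0$. If $\langle\nabla q(x),d\rangle>0$, we are done.

Suppose that $\langle\nabla q(x),d\rangle\le0$. Then

$$\psi(d)=q(x-d)-q(x)+\langle\nabla q(x),d\rangle\le C_\delta:=\Big|\max_{\|z\|\le\delta}q(z)-\inf f\Big|.$$

Let $d'$ minimize $\psi+\frac12\|\cdot-d\|^2$. Then $d-d'\in\hat\partial\psi(d')$ and $\|d-d'\|^2\le2C_\delta$. By Lemma 3, $\operatorname{dist}(d,Z_I)\le(1+C_I)\sqrt{2C_\delta}$ for some $I$. If $R$ also exceeds these finitely many numbers, (5) yields $\psi(d)=0$. Thus $q$ is affine on the line $x+\mathbb Rd$. It is bounded below on the ray $x+\mathbb R_+d\subseteq P$, so its nonpositive slope is zero. Hence $f(x-td)=f(x)$ for small $t>0$. □

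The next lemma is the key to boundedness.

**Lemma 4.** *Let $Q\succ0$, let $\mathcal E$ be a finite family of subspaces of $\mathbb R^n$, and let $\{z^k\}_{k\ge1}\subset\mathbb R^n$. Suppose that for every $\delta\ge0$ there is $R(\delta)>0$ such that*

$$\langle Q(z^{k-1}-z^k),d\rangle\ge0$$

*for all $k\ge2$ and all $(\mathcal E,R(\delta))$-separated $d$ with $\|z^k-d\|\le\delta$. Then $\{z^k\}$ is bounded.*

**Proof.** Let $\mathcal W$ consist of $\mathbb R^n$ and all intersections of members of $\mathcal E$. Applying (4) to the inclusion maps gives $\kappa>0$ such that

$$\operatorname{dist}(d,E)\ge\kappa\operatorname{dist}(d,W\cap E)\qquad(W\in\mathcal W,\ E\in\mathcal E,\ d\in W).$$

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $Q$. Starting from $s_n=0$, define by downward recursion

$$\delta_j=\sqrt{s_j/\lambda_-}\quad(0\le j\le n),\qquad s_{j-1}=s_j+\lambda_+R(\delta_j)^2/\kappa^2\quad(1\le j\le n).$$

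With $\Pi_W$ the $Q$-orthogonal projection onto $W$, set

$$N(z)=\max_{W\in\mathcal W}\big\{\|\Pi_Wz\|_Q^2+s_{\dim W}\big\}.$$

Then $\|z\|_Q^2\le N(z)\le\|z\|_Q^2+s_0$.

Fix $k\ge2$, let $W$ attain the maximum at $z^k$, and put $j=\dim W$ and $d=\Pi_Wz^k$. Comparison with $\mathbb R^n$ gives

$$\|z^k-d\|_Q^2=\|z^k\|_Q^2-\|d\|_Q^2\le s_j,$$

so $\|z^k-d\|\le\delta_j$. If $E\in\mathcal E$ and $d\notin E$, then $W'=W\cap E$ belongs to $\mathcal W$ and has dimension at most $j-1$. Since $\Pi_{W'}z^k=\Pi_{W'}d$, comparison with $W'$ gives

$$\lambda_+\operatorname{dist}(d,W')^2\ge\|d\|_Q^2-\|\Pi_{W'}z^k\|_Q^2\ge s_{j-1}-s_j.$$

Hence $\operatorname{dist}(d,E)\ge R(\delta_j)$, and the hypothesis applies to $d$. The convex function $\|\Pi_W\cdot\|_Q^2$ has gradient $2Qd$ at $z^k$. Therefore

$$N(z^{k-1})\ge\|\Pi_Wz^{k-1}\|_Q^2+s_j\ge N(z^k)+2\langle Q(z^{k-1}-z^k),d\rangle\ge N(z^k).$$

It follows that $\|z^k\|_Q^2\le\|z^1\|_Q^2+s_0$ for all $k$. □

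**Remark 1.** A proper inward monotone function attains its infimum. Indeed, take $z^1\in\operatorname{dom}f$ and let $z^k$ minimize $f+\frac1{2k}\|\cdot-z^{k-1}\|^2$. Lemma 4 shows that this sequence is bounded, and its cluster points are then minimizers. In particular, rank constraints lie outside the class: $X_{11}^2+(X_{12}-1)^2+(X_{21}-1)^2$ has no minimizer over the $2\times2$ matrices of rank at most one.

## 3. Algorithm and Convergence Analysis

The augmented Lagrangian of (2) is

$$L_\beta(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2.$$

Its critical points are characterized by $-A^T\lambda\in\partial f(x)$, $\lambda=-\nabla g(y)$ and $Ax+y=b$. We study the algorithm of [1] without modification.

**Algorithm 1** (NIP-ADMM). Choose $x^1,y^1,\lambda^1$ and set $\bar x^0=x^1$, $\bar y^0=y^1$. For $k=1,2,\dots$:

1. $\bar x^k=x^k+\theta(x^k-\bar x^{k-1})$ and $\bar y^k=y^k+\eta(y^k-\bar y^{k-1})$.
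2. $x^{k+1}\in\arg\min_x\{L_\beta(x,\bar y^k,\lambda^k)+\frac12\|x-\bar x^k\|_S^2\}$.
3. $y^{k+1}=y^k-\gamma\nabla_yL_\beta(x^{k+1},y^k,\lambda^k)$.
4. $\lambda^{k+1}=\lambda^k+\beta(Ax^{k+1}+y^{k+1}-b)$.

A *run* is a sequence $\zeta^k=(x^k,y^k,\lambda^k)$ obtained from any initial point and any choice of minimizers in Step 2. We write $\Delta u^k=u^k-u^{k-1}$ for any sequence, and set

$$e^k=x^k-\bar x^{k-1},\qquad c^k=y^k-\bar y^{k-1},\qquad r^k=Ax^k+y^k-b,\qquad \xi=\frac1\gamma-\beta.$$

Step 1 gives

$$\Delta\bar x^k=(1+\theta)e^k,\quad\Delta\bar y^k=(1+\eta)c^k,\quad\Delta x^{k+1}=e^{k+1}+\theta e^k,\quad\Delta y^{k+1}=c^{k+1}+\eta c^k. \tag{6}$$

For $k\ge2$, Steps 2–4 give

$$w^k:=\beta A^Tc^k-A^T\lambda^k-Se^k\in\hat\partial f(x^k),\qquad\lambda^k=-\nabla g(y^{k-1})-\xi\Delta y^k,\qquad\Delta\lambda^k=\beta r^k. \tag{7}$$

**Assumption 1.**

(i) $f$ is proper and lsc, and $\nabla g$ is $L$-Lipschitz with $L>0$.

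(ii) $S\succeq0$ and $S+A^TA\succ0$.

(iii) $\beta,\gamma>0$ and $\theta,\eta\in[0,1)$. With $\rho=\frac{1-\eta}{1+\eta}$, $\chi=1+\frac\eta{2\rho}$ and $K=L+2|\xi|$,

$$\sigma:=\frac{\beta\rho}2+\xi-\frac L2-\frac{\chi K^2}\beta>0. \tag{8}$$

**Assumption 2.** There is a quadratic $q$, whose Hessian $G$ satisfies $\|G\|\le L$, such that $f_1(x)=f(x)+q(b-Ax)$ and $g_1=g-q$ are inward monotone.

**Remark 2.** (i) Assumption 2 holds with $q=0$ if $f$ and $g$ are inward monotone. It holds with $q=g$ if $g$ is quadratic and $F$ is inward monotone.

(ii) For any $\theta,\eta\in[0,1)$, condition (8) holds when $\gamma=1/\beta$ and $\beta$ exceeds a threshold of order $L/(1-\eta)$. For $\eta=0$ this threshold is $2L$.

(iii) The condition in [1] is $\sigma_0:=\frac1\gamma-\frac{L+\beta}2-\frac{2\xi^2+2(\xi+L)^2}\beta>0$. For $\eta=0$ and $\xi\ge0$ we have $\sigma>\sigma_0$. Example 1 shows that a valid condition must depend on $\eta$.

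Put $\nu=\chi K(L+|\xi|)/\beta$ and $\varepsilon=\sigma(1-\eta)/2$. Our auxiliary function is

$$\hat L_\beta(x,y,\lambda,e,c,v)=L_\beta(x,y,\lambda)+\frac{\theta^2}2\|e\|^2+\Big(\frac{\beta\eta}2+\varepsilon\Big)\|c\|^2+\beta\eta\langle Ax+y-b,c\rangle+\nu\|v\|^2.$$

For $k\ge2$, let

$$\hat\zeta^k=(\zeta^k,S^{1/2}e^k,c^k,\Delta y^k),\qquad V^k=\hat L_\beta(\hat\zeta^k),\qquad t_k=\|e^k\|_S+\|\Delta y^k\|+\|c^{k-1}\|.$$

Below, $C$ denotes constants independent of $k$.

**Lemma 5.** *Under Assumption 1, $L<\beta$, and there is $\sigma_1>0$ such that*

$$V^{k+1}\le V^k-\sigma_1t_{k+1}^2\quad\text{and}\quad V^k\ge F(x^k)\qquad(k\ge2). \tag{9}$$

**Proof.** Compare $x^{k+1}$ with $x^k$ in Step 2. Since $\bar y^k=y^k+\eta c^k$ and $A\Delta x^{k+1}=\Delta r^{k+1}-\Delta y^{k+1}$,

$$L_\beta(x^{k+1},y^k,\lambda^k)-L_\beta(\zeta^k)\le-\tfrac12\|e^{k+1}\|_S^2+\tfrac{\theta^2}2\|e^k\|_S^2+\beta\eta\langle\Delta y^{k+1}-\Delta r^{k+1},c^k\rangle.$$

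By Lemma 2, Step 3 changes $L_\beta$ by at most $-(\frac\beta2+\xi-\frac L2)\|\Delta y^{k+1}\|^2$. Step 4 adds $\beta\|r^{k+1}\|^2$.

The terms containing $c^k$ are handled by two identities, the first of which uses (6):

$$\|\Delta y^{k+1}\|^2-2\eta\langle\Delta y^{k+1},c^k\rangle=\rho\|\Delta y^{k+1}\|^2+\rho\eta\|\Delta c^{k+1}\|^2+\eta(\|c^{k+1}\|^2-\|c^k\|^2),$$

$$-\langle\Delta r^{k+1},c^k\rangle=\langle r^{k+1},\Delta c^{k+1}\rangle-\langle r^{k+1},c^{k+1}\rangle+\langle r^k,c^k\rangle.$$

Apply $\langle r^{k+1},\Delta c^{k+1}\rangle\le\frac\rho2\|\Delta c^{k+1}\|^2+\frac1{2\rho}\|r^{k+1}\|^2$. The terms in $\Delta c^{k+1}$ cancel, and the total coefficient of $\|r^{k+1}\|^2$ becomes $\chi\beta$. By (7),

$$\beta\|r^{k+1}\|\le(L+|\xi|)\|\Delta y^k\|+|\xi|\|\Delta y^{k+1}\|. \tag{10}$$

The Cauchy–Schwarz inequality then gives

$$\chi\beta\|r^{k+1}\|^2\le\nu\|\Delta y^k\|^2+(\chi K^2/\beta-\nu)\|\Delta y^{k+1}\|^2.$$

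Adding these estimates, we obtain

$$V^{k+1}-V^k\le-\tfrac{1-\theta^2}2\|e^{k+1}\|_S^2-\sigma\|\Delta y^{k+1}\|^2+\varepsilon(\|c^{k+1}\|^2-\|c^k\|^2).$$

By (6) and convexity, $\|c^{k+1}\|^2\le\frac1{1-\eta}\|\Delta y^{k+1}\|^2+\eta\|c^k\|^2$. So the last term is at most $\frac\sigma2\|\Delta y^{k+1}\|^2-\varepsilon(1-\eta)\|c^k\|^2$. This proves the first inequality in (9).

Next we show that

$$\beta(1-\eta)-L>\frac\beta{2\chi}, \tag{11}$$

which includes $L<\beta$. Let $\varpi=1-\eta+\eta^2\ge\frac34$ and $\ell_0=\varpi/(2\chi)$. Since $2\chi=(1+\varpi)/(1-\eta)$, inequality (11) is equivalent to $L/\beta<\ell_0$. Suppose that $L/\beta\ge\ell_0$. Then $K/\beta\ge\ell_0>1/(4\chi)$, and $t/2-\chi t^2$ is decreasing for $t\ge1/(4\chi)$. Using $\xi\le(K-L)/2$, we find

$$\frac{2\sigma}\beta\le\rho-\ell_0-2\chi\ell_0^2=\rho-(1-\eta)\varpi=-\rho\eta^3\le0,$$

contrary to (8).

Finally, (7) gives $\|\nabla g(y^k)+\lambda^k\|\le(L+|\xi|)\|\Delta y^k\|$. Apply Lemma 2 at $y^k$ and $b-Ax^k=y^k-r^k$, and use $\frac12\|c^k\|^2+\langle r^k,c^k\rangle\ge-\frac12\|r^k\|^2$. With (11), this yields

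$$V^k\ge F(x^k)+\frac\beta{4\chi}\|r^k\|^2-(L+|\xi|)\|r^k\|\|\Delta y^k\|+\nu\|\Delta y^k\|^2\ge F(x^k),$$

because $\nu\ge\chi(L+|\xi|)^2/\beta$. □

**Lemma 6.** *Under Assumption 1,*

$$\|\Delta\zeta^k\|\le C(t_k+t_{k-1}+t_{k-2})\qquad(k\ge4). \tag{12}$$

*If $\inf_kF(x^k)>-\infty$, then $V^k$ decreases to a finite limit $V^*$, $\sum_kt_k^2<\infty$, and $S^{1/2}e^k$, $c^k$, $r^k$, $\Delta\zeta^k$ tend to zero.*

**Proof.** By (6) and (10), we have $\|c^k\|\le t_k$, $\|r^k\|\le C(t_k+t_{k-1})$ and $\|\Delta x^k\|_S\le t_k+t_{k-1}$. Also $A\Delta x^k=\Delta r^k-\Delta y^k$ and $\Delta\lambda^k=\beta r^k$. Since $S+A^TA\succ0$, (12) follows. Summing (9) gives the rest. □

We can now remove the boundedness hypothesis.

**Theorem 1** (Boundedness). *Under Assumptions 1 and 2, Step 2 always has a solution, and every run of NIP-ADMM is bounded.*

**Proof.** The function $F=f_1+g_1(b-A\,\cdot)$ is bounded below. By Lemma 2, $f(x)\ge-C(1+\|x\|)-\frac L2\|Ax\|^2$. As $S+(\beta-L)A^TA\succ0$, the objective in Step 2 is coercive and has a minimizer.

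*Step 1: bounded quantities.* Lemma 6 applies, and $F(x^k)\le V^2$ for $k\ge2$. Since $f_1$ and $g_1$ are bounded below, $f_1(x^k)$ and $g_1(b-Ax^k)$ are bounded for $k\ge2$. The gradient of $g_1$ is $2L$-Lipschitz, so Lemma 2 shows that $\nabla g_1(b-Ax^k)$ is bounded. Because $r^k\to0$, the sequences $g_1(y^k)$ and $\nabla g_1(y^k)$ are bounded too.

*Step 2: change of variables.* For $k\ge2$, define

$$w_1^k=w^k-A^T\nabla q(b-Ax^k)\in\hat\partial f_1(x^k),\qquad u^k=w_1^k-A^T\nabla g_1(y^{k-1}).$$

Substituting (7) and $y^{k-1}-(b-Ax^k)=r^k-\Delta y^k$, we get

$$u^k=-Se^k+\beta A^Tc^k+\xi A^T\Delta y^k+A^TG(r^k-\Delta y^k).$$

By (6) and (7), every term on the right is an exact difference. More precisely, $u^k=p^{k-1}-p^k$, where

$$p^k=\frac{S\bar x^k}{1+\theta}-\frac{\beta A^T\bar y^k}{1+\eta}-\xi A^Ty^k+A^TG\Big(y^k-\frac{\lambda^k}\beta\Big).$$

By Step 1, Lemma 6 and (7), the four sequences

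$$S\bar x^k-Sx^k,\qquad\bar y^k+Ax^k,\qquad y^k+Ax^k,\qquad\lambda^k-GAx^k$$

are bounded. Hence $p^k-Qx^k$ is bounded, where

$$Q=\frac S{1+\theta}+A^T\Big[\Big(\frac\beta{1+\eta}+\xi\Big)I-G-\frac{G^2}\beta\Big]A.$$

Condition (8) and $L<\beta$ give

$$\frac\beta{1+\eta}+\xi=\frac\beta2+\frac{\beta\rho}2+\xi>L+\frac{L^2}\beta.$$

The matrix in brackets is therefore positive definite, and $Q\succ0$ by Assumption 1(ii). Setting $z^k=Q^{-1}p^k$, we have

$$Q(z^{k-1}-z^k)=u^k,\qquad\sup_k\|z^k-x^k\|<\infty. \tag{13}$$

*Step 3: the sign condition.* Let $\mathcal E_f$ and $\mathcal E_g$ be the families of Definition 2 for $f_1$ and $g_1$. Put $\mathcal E=\mathcal E_f\cup\{A^{-1}E:E\in\mathcal E_g\}$. Choose $\alpha$ bounding $f_1(x^k)$ and $g_1(y^{k-1})$ for all $k\ge2$.

Fix $\delta\ge0$. If $\|z^k-d\|\le\delta$, then

$$\|x^k-d\|\le\delta+C,\qquad\|y^{k-1}-(-Ad)\|\le\|A\|\delta+C.$$

If $d$ is $(\mathcal E,R)$-separated, then (4) shows that $-Ad$ is $(\mathcal E_g,\kappa R)$-separated for a fixed $\kappa>0$. Thus Definition 2 provides $R=R(\delta)$, independent of $k$, such that these vectors $d$ satisfy

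$$f_1(x^k-td)\le f_1(x^k),\qquad g_1(y^{k-1}+tAd)\le g_1(y^{k-1})$$

for small $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle w_1^k,d\rangle\ge0$ and $\langle\nabla g_1(y^{k-1}),Ad\rangle\le0$. Hence $\langle u^k,d\rangle\ge0$.

By (13) and Lemma 4, $\{z^k\}$ and $\{x^k\}$ are bounded. The bounds in Step 2 then show that $\{y^k\}$ and $\{\lambda^k\}$ are bounded. □

**Theorem 2** (Subsequential convergence). *Let Assumption 1 hold. Consider any run under Assumption 2 or, more generally, any bounded run. Then every cluster point of $\{\zeta^k\}$ is a critical point of $L_\beta$. The cluster set of $\{\hat\zeta^k\}$ is nonempty and compact, and $\hat L_\beta=V^*$ on it.*

**Proof.** The run is bounded and $F$ is lsc, so Lemma 6 applies. In particular, the last three components of $\hat\zeta^k$ tend to zero, and its cluster set is nonempty and compact.

Let $\zeta^{k_j}\to(x^*,y^*,\lambda^*)$. By (9), $f(x^*)<\infty$. The point $x^{k_j}$ minimizes $f$ plus a quadratic whose nonconstant coefficients are bounded in $j$. Comparing it with $x^*$ gives $\limsup_jf(x^{k_j})\le f(x^*)$, so $f(x^{k_j})\to f(x^*)$. Passing to the limit in (7) proves criticality. Passing to the limit in $V^{k_j}$ proves the last assertion. □

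**Lemma 7.** *Under Assumption 1, for $k\ge3$ there is $\omega^k\in\hat\partial\hat L_\beta(\hat\zeta^k)$ with $\|\omega^k\|\le C(t_k+t_{k-1})$.*

**Proof.** Use the subgradient $w^k$ from (7). The resulting $x$-, $y$- and $\lambda$-components are

$$\beta A^T\big((1+\eta)c^k+r^k\big)-Se^k,\qquad\nabla g(y^k)+\lambda^k+\beta r^k+\beta\eta c^k,\qquad r^k.$$

The other components are linear in $S^{1/2}e^k$, $c^k$, $r^k$ and $\Delta y^k$. The bound follows from (6), (7) and (10). □

**Theorem 3** (Global convergence). *Let Assumption 1 hold.*

(i) *Suppose that Assumption 2 holds and that $\hat L_\beta$ is a KL function, as is the case when $f$ and $g$ are definable. Then every run satisfies*

$$\sum_{k\ge1}\|\zeta^{k+1}-\zeta^k\|<\infty$$

*and converges to a critical point of $L_\beta$. Without Assumption 2, the same conclusion holds for every bounded run.*

(ii) *If $f$ is piecewise quadratic, $g$ is quadratic and $F$ is bounded below, then every run converges R-linearly to a critical point of $L_\beta$.*

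**Proof.** (i) If $V^k=V^*$ for some $k$, then $t_j=0$ for $j>k$ by (9), and the run is eventually constant by (12). Otherwise, Theorem 2 and Lemma 7 allow us to apply Lemma 1 to the cluster set of $\{\hat\zeta^k\}$. For large $k$, put $\varphi_k=\varphi(V^k-V^*)$. Concavity, (3), (9) and Lemma 7 give

$$\sigma_1t_{k+1}^2\le V^k-V^{k+1}\le C(t_k+t_{k-1})(\varphi_k-\varphi_{k+1}).$$

Hence $t_{k+1}\le\frac14(t_k+t_{k-1})+C(\varphi_k-\varphi_{k+1})$. Summation yields $\sum_kt_k<\infty$. By (12) the run has finite length, and its limit is critical by Theorem 2.

(ii) By Proposition 1(iv), $F$ is inward monotone, so Assumption 2 holds with $q=g$. The function $\hat L_\beta$ is piecewise quadratic and hence semialgebraic. By (i) and Lemma 7, $(\hat\zeta^k,\omega^k)\to(\hat\zeta^*,0)$ for some $\hat\zeta^*$.

The rate follows from an error bound argument of the type in [11]. The vector $\omega^k$ is a Fréchet subgradient of any piece that attains $\hat L_\beta(\hat\zeta^k)$. Thus $(\hat\zeta^k,\omega^k)$ lies in one of the polyhedra $\Gamma_I$ that Lemma 3 associates with that piece. There are finitely many such polyhedra. One that occurs infinitely often contains $(\hat\zeta^*,0)$, and its value $q_I$ equals $V^*$ by continuity. For large $k$, Lemmas 3, 5 and 7 therefore give

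$$V^k-V^*\le C\|\omega^k\|^2\le C'(V^{k-2}-V^k).$$

So $V^k-V^*\le\frac{C'}{1+C'}(V^{k-2}-V^*)$. By (9) and (12), $\|\Delta\zeta^k\|$ decays geometrically. □

The next example shows that [1, Theorem 2] does not hold under its stated parameter condition. The difficulty is in inequality (11) of [1], which treats $x^{k+1}$ as a minimizer for $y^k$ rather than $\bar y^k$.

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\beta>4$, $\tau=1/\beta$ and $1-\tau\le\eta\le1$. Take

$$A=-I,\quad b=0,\quad S=0,\quad g(y)=-\tfrac12|y|^2,\quad\gamma=\frac1{\beta-1},\quad f=\iota_{\{\pm u,\pm iu\}},\quad u=\tau+i(1-\tau).$$

The problem is semialgebraic, $L=1$, and $\sigma_0=(\beta-4)(\beta+1)/(2\beta)>0$. Step 2 selects a point of $\operatorname{dom}f$ nearest to $\bar y^k+\tau\lambda^k$. Steps 3 and 4 give

$$y^{k+1}=\lambda^{k+1}=\frac{\beta x^{k+1}-\lambda^k}{\beta-1}.$$

Put $\vartheta=(1+\eta)/(1-i\eta)$ and $w=\vartheta+\tau$. Then $\langle w,u-iu\rangle=\operatorname{Re}w+(1-2\tau)\operatorname{Im}w>0$, and

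$$\langle w,u+iu\rangle=\frac{(1+\eta)(\eta-1+2\tau)}{1+\eta^2}-\tau(1-2\tau)\ge2\tau^2>0.$$

So $u$ is the unique point of $\operatorname{dom}f$ nearest to $w$. Start from $y^1=i\vartheta$ and $\lambda^1=i$. Induction gives $\bar y^k=i^k\vartheta$, $\lambda^k=i^k$, $x^{k+1}=i^ku$ and $y^{k+1}=i^{k+1}$. The run is bounded and has period four from $k=2$ on. In particular, for this choice of $\gamma$, a penalty of order $L/(1-\eta)$ is necessary.

The endpoint $\theta=1$, allowed in [1], must also be excluded. For $n=1$, $A=0$, $S=1$, $f=\iota_{\{\pm1\}}$ and $x^1=2$, the periodic sequence $x^2,x^3,\dots=1,-1,-1,1,\dots$ satisfies Steps 1 and 2.

## 4. Applications

We now apply the theory to the two models of [1] and to some extensions. This section is analytical and reports no experiments. The constraint $Ax-y=b$ used in [1] takes the form (2) after changing the sign of $y$.

### 4.1. Signal Recovery

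Consider

$$\min\ \sum_{i=1}^ph_i(\langle d_i,x\rangle)+\iota_P(x)+\sum_{j=1}^m\ell_j(y_j)\quad\text{s.t.}\quad Ax+y=b, \tag{14}$$

where the vectors $d_i$ are arbitrary and $P$ is a closed polyhedron. The first two terms form $f$, and the last forms $g$.

**Corollary 1.** *Let the functions $h_i$ and $\ell_j$ be lsc and bounded below, with monotone tails. Under Assumption 1, every run for (14) is bounded. If these functions are also definable, every run converges with finite length to a critical point.*

**Proof.** By Proposition 1, $f$ and $g$ are inward monotone. Apply Theorems 1 and 3. □

The corollary covers the penalties $|t|^{1/2}$, $\ell_0$, $|t|/(1+|t|)$, $1-e^{-|t|}$ and $\arctan|t|$, applied to entries or to finite differences. They may be combined with least squares or with bounded losses such as $1-e^{-t^2}$ and $t^2/(1+t^2)$. In the latter case the whole objective may be bounded. By Proposition 1(iii), the same proof covers group versions of these penalties and the constraint $\|x\|_0\le s$.

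For model (1), the tail condition is exact.

**Corollary 2.** *Let $h_1,\dots,h_n$ be proper, lsc, definable and bounded below. Let $f(x)=\sum_ih_i(x_i)$ and $g=\frac12\|\cdot\|^2$, and fix parameters satisfying Assumption 1(iii) with $L=1$. The following are equivalent:*

(i) *Every $h_i$ has monotone tails.*

(ii) *Every run converges, for all $A$, $b$ and $S$ satisfying Assumption 1(ii).*

(iii) *Every run is bounded, for all such $A$, $b$ and $S$.*

**Proof.** Corollary 1 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails, say for $h_1$ at $+\infty$. A definable univariate function is, near $+\infty$, either identically $+\infty$ or of class $C^1$ with a derivative of constant sign [20]. Hence $h_1$ is finite and $C^1$ with $h_1'<0$ on some interval $(T,\infty)$.

Take $A=0$ and $S=I$. Then $x_1^{k+1}$ minimizes $h_1(t)+\frac12(t-\bar x_1^k)^2$. If $\bar x_1^k\ge T+1$, this gives

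$$\tfrac12(x_1^{k+1}-\bar x_1^k)^2\le h_1(T+1)-\inf h_1.$$

Whenever $\bar x_1^k$ exceeds a fixed threshold, we therefore have $x_1^{k+1}>T$ and

$$\bar x_1^{k+1}-\bar x_1^k=(1+\theta)(x_1^{k+1}-\bar x_1^k)=-(1+\theta)h_1'(x_1^{k+1})>0.$$

From a sufficiently large initial value, $\bar x_1^k$ is thus increasing. A finite limit would be a zero of $h_1'$ in $(T,\infty)$. Hence $x_1^{k+1}>\bar x_1^k\to\infty$, and (iii) fails. □

### 4.2. SCAD Penalty Problem

For $\kappa>0$ and $a>2$, the SCAD penalty [2] is

$$h(t)=\begin{cases}\kappa|t|,&|t|\le\kappa,\\[2pt] \dfrac{2a\kappa|t|-t^2-\kappa^2}{2(a-1)},&\kappa<|t|\le a\kappa,\\[6pt] \dfrac{(a+1)\kappa^2}2,&|t|>a\kappa.\end{cases}$$

The function $\sum_ih(x_i)$ is nonnegative and piecewise quadratic, so Theorem 3(ii) applies.

**Corollary 3.** *Consider (1) with the SCAD penalty and arbitrary $A$ and $b$. Under Assumption 1, NIP-ADMM converges R-linearly to a critical point from every initial point. The same holds for the MCP, capped $\ell_1$ and $\ell_0$ penalties.*

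For instance, $\theta=\eta=0.9$, $\beta=32$ and $\gamma=1/32$ satisfy (8) with $L=1$. Taking $S=\mu I-\beta A^TA$ with $\mu>\beta\|A\|^2$ reduces Step 2 to componentwise thresholding. The smaller values of $\beta$ used with large inertia in the experiments of [1] are not covered by (8).

## 5. Conclusion

For inward monotone problems and parameters satisfying Assumption 1, boundedness of NIP-ADMM follows from the structure of the objective and need not be assumed. With the KL property, this gives convergence from every initial point for many noncoercive models, including those with bounded penalties and bounded losses. For least squares with lower bounded, separable, definable penalties, the condition on the tails is necessary and sufficient for convergence on all data.

We do not claim that the parameter condition (8) is sharp. Lemma 4 does not refer to ADMM, so it may be useful for other methods that admit a representation like (13). Low-rank models, where minimizers can fail to exist, require different hypotheses.
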